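\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand\bn{\mathbf{n}}
\newcommand\bo{\mathbf{o}}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bD{\mathbf{D}}
\newcommand\bI{\mathbf{I}}
\newcommand\bJ{\mathbf{J}}
\newcommand\bP{\mathbf{P}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bW{\mathbf{W}}
\newcommand\hbx{\hat{\mathbf{x}}}
\newcommand\0{\mathbf{0}}
\newcommand\bdelta{\boldsymbol{\delta}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bzeta{\boldsymbol{\zeta}}
\newcommand\bLambda{\boldsymbol{\Lambda}}
\newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\bSigma{\boldsymbol{\Sigma}}
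\newcommand\cV{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Cubic Law for Online State Estimation\\ of Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the proximal least-squares estimator of Cavraro, Dall'Anese, Comden and Bernstein, which tracks a drifting state from possibly underdetermined linear measurements. For bounded drift and bounded noise, its error is compared with the radius of information, which is within a factor of two of the best worst-case error of any estimator. Let $K$ be this radius, with lengths measured in units of the drift bound. For every sequence of model matrices with $K<\infty$, in every dimension, an explicit inertia parameter gives an asymptotic error of at most $\frac{8}{27}(K+6)^3+\frac18$. As $K\to\infty$, both the exponent and the constant are sharp in the worst case, and a matching pair of bounds is obtained for every other inertia parameter. Moreover, in sufficiently high dimension $N$, no estimator with $o(N^2)$ bits of memory has a better leading term. A variant that also stores an $N\times N$ matrix, and is given a bound on its initial error, has asymptotic error at most $3(K+5)^{3/2}$. Bounds for zero-mean uncorrelated noise are also derived.
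\end{abstract}

\section{Introduction}\label{sec:intro}

Operators of power, traffic and sensor networks must follow a state that keeps moving while measurements arrive a few at a time. Often there is no reliable dynamical model, only a bound on how fast the state can change. Estimators that retain nothing but their last estimate are attractive in this situation, and one would like to know how much accuracy they give up.

We work with the measurement model\footnote{\emph{Notation:} vectors and matrices are written in lower- and upper-case boldface. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|\bx\|_{\bQ}^2=\bx^\top\bQ\bx$. The semidefinite order is $\preceq$, the distance from $\bx$ to a subspace $\cV$ is $\dist(\bx,\cV)$, and $(r)_+=\max\{r,0\}$. All estimators are causal.}
\begin{equation}
\by(t)=\bA(t)\bx(t)+\bn(t),\qquad t=1,2,\dots,
\label{eq:model}
\end{equation}
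in which the state $\bx(t)\in\mathbb R^N$ moves by at most $\Delta_x$ per step and the noise has size at most $\Delta_n$. Cavraro, Dall'Anese, Comden and Bernstein~\cite{CDCB} proposed an online state estimator (OSE) that minimizes a least-squares cost, with weight $\bQ_t^{-1}$, plus $\gamma$ times the squared distance from the previous estimate. They assume that the kernels of any $\tau$ consecutive model matrices intersect trivially. Their main theorem states that the asymptotic error is at most
\begin{equation}
\tau\Big(\Delta_x+\frac{c\Delta_n}{\gamma}\Big)\Big(1+\frac{\gamma}{\bar\lambda}\Big),
\label{eq:old}
\end{equation}
where $c=\sup_t\|\bA(t)^\top\bQ_t^{-1}\|$ and $\bar\lambda$ is the smallest nonzero eigenvalue of the matrices $\bA(t)^\top\bQ_t^{-1}\bA(t)$. This expression does not involve the angles between successive kernels. For that reason it does not hold in the generality stated in the arXiv version of~\cite{CDCB}, as Section~\ref{sec:num} shows by an example.

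The classical way to account for these angles is persistent excitation, that is, two-sided bounds on a windowed Gramian~\cite{WM,AJ}. Under this hypothesis, Chitour, Mason and Prandi~\cite{CMP} found the order of the worst decay rate and $L_2$ gain of the analogous gradient flow in fixed dimension. For a constant state and cyclic measurements, sharp rates for the Kaczmarz method appear in~\cite{OZ,YD}. Tracking bounds are also known for time-varying convex costs~\cite{MBD} and for randomly excited regressors~\cite{JZG}. These bounds are expressed through spectral or excitation constants. Set-membership estimation, on the other hand, identifies the best attainable accuracy with a radius of information~\cite{MV,Bar}, and approximates the set of consistent states by ellipsoids~\cite{Sch,BR}. A third line of work shows that subquadratic memory limits streaming learners of a fixed parameter~\cite{Raz,SSV,DKS,OAI}. We are not aware of an earlier sharp comparison between the OSE and the best estimator for the same model matrices.

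This paper gives such a comparison. Its only hypothesis on the model matrices is that the radius of information $R=K\Delta_x$ is finite, which is necessary for any estimator to have bounded error. We show that the OSE with $\gamma=2\Delta_n^2/\Delta_x^2$ has asymptotic error at most $\frac8{27}K^3\Delta_x(1+O(1/K))$ for large $K$ (Theorem~\ref{thm:main}). For every $\gamma$, our bound is attained in the worst case up to a factor $1+O(1/K)$ (Theorem~\ref{thm:sharp}). When the dimension is sufficiently large in terms of $K$, the leading term $\frac8{27}K^3\Delta_x$ cannot be lowered by any estimator with $o(N^2)$ bits of memory, linear or not (Theorem~\ref{thm:memory}). Replacing $\gamma$ by a matrix lowers the exponent in the guarantee to $3/2$, provided a bound on the initial error is known (Theorem~\ref{thm:matrix}). Zero-mean uncorrelated noise is treated in Theorem~\ref{thm:stoch}.

\section{The State Estimator}\label{sec:est}

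Let $\bA(t)\in\mathbb R^{M_t\times N}$ be arbitrary, and let $\bQ_t\in\mathbb R^{M_t\times M_t}$ be positive definite. Fix $\Delta_x,\Delta_n>0$. Throughout the paper, the drift $\bdelta(t):=\bx(t)-\bx(t-1)$ obeys
\begin{equation}
\|\bdelta(t)\|\le\Delta_x .
\label{eq:drift}
\end{equation}
Given $\hbx(0)$ and an inertia parameter $\gamma>0$, the OSE of~\cite{CDCB} is
\begin{equation}
\hbx(t)=\arg\min_{\bw}\ \|\by(t)-\bA(t)\bw\|_{\bQ_t^{-1}}^2+\gamma\|\bw-\hbx(t-1)\|^2 .
\label{eq:ose}
\end{equation}
Put $\bJ(t):=\bA(t)^\top\bQ_t^{-1}\bA(t)$ and $\bLambda(t):=(\bI+\bJ(t)/\gamma)^{-1}$. By the optimality condition of~\eqref{eq:ose}, the error $\bxi(t):=\hbx(t)-\bx(t)$ satisfies
\begin{equation}
\bxi(t)=\bLambda(t)\Big(\bxi(t-1)-\bdelta(t)+\tfrac1\gamma\bA(t)^\top\bQ_t^{-1}\bn(t)\Big).
\label{eq:err}
\end{equation}
We write $\bPhi(T,s):=\bLambda(T)\cdots\bLambda(s+1)$ and use the dimensionless quantities
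\begin{equation*}
\bB(t):=\frac{\Delta_x}{\Delta_n}\bQ_t^{-1/2}\bA(t),\qquad g:=\gamma\frac{\Delta_x^2}{\Delta_n^2},\qquad \kappa:=\max\{2,g\}.
\end{equation*}

The benchmark for the OSE is defined under the following noise model.

\begin{assumption}\label{ass:bounded}
For every $t$, $\|\bQ_t^{-1/2}\bn(t)\|\le\Delta_n$.
\end{assumption}

For $\bQ_t=\bI$ this is the noise bound of~\cite{CDCB}. Drift and noise that obey~\eqref{eq:drift} and Assumption~\ref{ass:bounded} are called \emph{admissible}. A sequence $\bz(0),\dots,\bz(T)$ is called \emph{silent} if
\begin{equation}
\bz(0)=\0,\qquad \|\bz(t)-\bz(t-1)\|\le1,\qquad \|\bB(t)\bz(t)\|\le1\qquad(1\le t\le T).
\label{eq:silent}
\end{equation}
Thus $\Delta_x\bz$ is a motion of the state that the noise can hide completely. Define
\begin{equation*}
K:=\sup\{\|\bz(T)\|:\ T\ge1,\ \bz\text{ silent}\}\in(0,\infty],\qquad R:=K\Delta_x .
\end{equation*}
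We call $R$ the \emph{radius of information}. Its meaning is given by a standard fact of optimal recovery~\cite{MV}.

\begin{lemma}\label{lem:radius}
Suppose $\bx(0)$ is known. The infimum over all estimators of the worst-case error, taken over all times and all admissible drift and noise, lies in $[R,2R]$.
\end{lemma}
\begin{IEEEproof}
If $\bz$ is silent, both trajectories $\bx(0)\pm\Delta_x\bz(t)$ can produce the outputs $\bA(t)\bx(0)$ for $t\le T$. Any estimate at time $T$ is at least $\Delta_x\|\bz(T)\|$ away from one of them. Conversely, the difference of two admissible trajectories consistent with the same data is $2\Delta_x$ times a silent sequence. Reporting the endpoint of any consistent trajectory therefore gives error at most $2R$.
\end{IEEEproof}

The estimator in this proof stores all past data. Between it and the OSE lies the following variant of~\eqref{eq:ose}, whose inertia is a matrix. Choose $\rho_0>0$, put $\bP(0)=\rho_0^2\bI$, and let
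\begin{equation}
\begin{aligned}
\bW(t)&=\big(\bI+\bP(t-1)/\rho_{t-1}\big)^{-1},\\
\hbx(t)&=\arg\min_{\bw}\ \|\by(t)-\bA(t)\bw\|_{\bQ_t^{-1}}^2+\frac{\Delta_n^2}{\Delta_x^2}\|\bw-\hbx(t-1)\|_{\bW(t)}^2,\\
\bP(t)&=(1+\rho_{t-1})\big(\bW(t)+\bB(t)^\top\bB(t)\big)^{-1},\qquad \rho_t=\|\bP(t)\|^{1/2}.
\end{aligned}
\label{eq:matrix}
\end{equation}

\begin{remark}
Recursion~\eqref{eq:matrix} is an ellipsoidal filter of the type introduced in~\cite{Sch,BR}, with a particular choice of the free weights. What is added here is a bound on its error in terms of $R$.
\end{remark}

\section{The Estimator's Performance}\label{sec:perf}

The OSE reduces its error in two ways: when the direction of the error is measured, and when that direction is forced to turn. The next definition counts both effects. For unit vectors $\bu(0),\bu(1),\dots$ in $\mathbb R^N$, put
\begin{equation*}
\theta_t:=\max\big\{\|\bu(t)-\bu(t-1)\|,\ \|\bB(t)\bu(t)\|\big\}.
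\end{equation*}

\begin{definition}
Let $S\ge1$ be real. The model is \emph{$S$-exciting} if, for every integer $T\ge S$ and all unit vectors $\bu(0),\dots,\bu(T)$, there is an integer $n$ with $1\le n\le S$ and
\begin{equation}
\sum_{t=T-n+1}^{T}\theta_t^2\ \ge\ \frac{n}{S^2}.
\label{eq:block}
\end{equation}
\end{definition}

The window length $n$ may depend on $T$ and on the vectors. This freedom is what produces the sharp constant below. All propositions and theorems of this section are proved in the Appendix.

\begin{proposition}\label{prop:exc}
(i) If $K<\infty$, the model is $S$-exciting with $S^2=\frac4{27}(\lceil K\rceil+4)^3$. This value satisfies $(S+1)^2\le\frac4{27}(K+6)^3$.

(ii) If $\bJ(t)\preceq\beta\bI$ and $\sum_{i=0}^{\tau-1}\bJ(t+i)\succeq\alpha\bI$ for all $t\ge1$, with $\alpha>0$, the model is $S$-exciting with $S=\sqrt{\tau/\alpha}\,\big(\Delta_n/\Delta_x+\tau\sqrt\beta\big)$.
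\end{proposition}

Part (i) is the key step. Part (ii) is the usual persistent-excitation argument, included so that the same theorems also give Gramian bounds. The next result takes the place of~\cite[Prop.~1]{CDCB}.

\begin{proposition}\label{prop:decay}
If the model is $S$-exciting and $G\ge\kappa(S+1)^2$, then for all $T>s\ge0$,
\begin{equation*}
\|\bPhi(T,s)\|\le2e^{-(T-s)/G},\qquad\text{and}\qquad \sum_{i=0}^{T-1}\|\bPhi(T,i)\|\le G .
\end{equation*}
\end{proposition}

\paragraph{Bounded Noise}
For $G>0$, define
\begin{equation*}
H(G):=\tfrac12\Big(G+\sqrt{G^2+G/g}\Big),\qquad\text{so that}\qquad G\le H(G)\le G+\frac1{4g}.
\end{equation*}
The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:bounded} hold, let $K<\infty$, and put $G:=\frac4{27}\kappa(K+6)^3$. For every $\gamma>0$ and $T\ge1$, the error of the OSE satisfies
\begin{equation}
\|\bxi(T)\|\le2e^{-T/G}\|\bxi(0)\|+H(G)\,\Delta_x .
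\label{eq:main}
\end{equation}
The last term is minimized by $\gamma^*=2\Delta_n^2/\Delta_x^2$, for which
\begin{equation}
\limsup_{t\to\infty}\|\bxi(t)\|\le\Big(\frac8{27}(K+6)^3+\frac18\Big)\Delta_x .
\label{eq:cubic}
\end{equation}
More generally, \eqref{eq:main} holds with $G=\kappa(S+1)^2$ whenever the model is $S$-exciting.
\end{theorem}

Together with Lemma~\ref{lem:radius}, this shows that the OSE has bounded worst-case error if and only if some estimator does. The tuning $\gamma^*$ requires no knowledge of the model matrices. The next theorem shows that the bound is sharp.

\begin{theorem}\label{thm:sharp}
Let $k>3$ and $\bxi(0)=\0$.

(i) For every $\gamma>0$, there are a periodic model with $N\le2$ and $K\le k$, and admissible drift and noise, for which the OSE has
\begin{equation*}
\limsup_{t\to\infty}\|\bxi(t)\|\ge H\big(\tfrac4{27}\kappa(k-1)^3\big)\,\Delta_x .
\end{equation*}

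(ii) There are a periodic model with $N=2$, $M_t=1$ and $K\le k$, and an admissible drift, such that with zero noise $\limsup_t\|\bxi(t)\|\ge\frac8{27}(k-1)^3\Delta_x$. This holds even if $\gamma>0$ is chosen anew at each step as an arbitrary function of the data.
\end{theorem}

Since $H(\lambda G)\le\lambda H(G)$ for $\lambda\ge1$, Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the worst asymptotic error over the class $K\le k$ up to the factor $\big(\frac{k+6}{k-1}\big)^3$, uniformly in $\gamma$, $\Delta_x$ and $\Delta_n$.

We next ask whether a different algorithm of comparable size could do better. An \emph{estimator with $s$ bits of memory up to time $T$} is a family of Borel maps
\begin{equation*}
(\mathsf m(t),\hbx(t))=F_t\big(\mathsf m(t-1),\bA(t),\by(t)\big),\qquad1\le t\le T,
\end{equation*}
where $\mathsf m(0)$ is fixed and each $\mathsf m(t)$ ranges over a set of at most $2^s$ elements. The current data and the output have infinite precision, and computation is unrestricted.

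\begin{theorem}\label{thm:memory}
For every $k>3$ there are $c_0>0$ and integers $T,N_0$, depending only on $k$, with the following property. Let $N\ge N_0$, $\bQ_t=\bI$ and $\bx(0)=\0$. For every estimator with $c_0N^2$ bits of memory up to time $T$, there are a model with $K\le k$ and an admissible drift such that, with zero noise,
\begin{equation*}
\|\hbx(T)-\bx(T)\|\ge\tfrac8{27}(k-1)^3\Delta_x .
\end{equation*}
\end{theorem}

\begin{remark}\label{rem:round}
The OSE fits this memory model after rounding. Take $\hbx(0)=\bx(0)=\0$ and $\gamma=\gamma^*$, and store each estimate to within $\Delta_x/k$. Rounding enters~\eqref{eq:err} as extra drift. By linearity and~\eqref{eq:main}, the error on the class $K\le k$ never exceeds $(1+\frac1k)\big(\frac8{27}(k+6)^3+\frac18\big)\Delta_x$. The estimate at time $t$ lies in a ball of radius $(t+O(k^3))\Delta_x$, so a net of that ball can be indexed with $O(N\log(kt))$ bits.

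Now consider all estimators whose memory is $o(N^2)$ bits for each fixed $k$ and $t$. The best error that they can guarantee on the class $K\le k$, uniformly in time and dimension, is therefore
\begin{equation*}
\tfrac8{27}k^3\Delta_x\big(1+O(1/k)\big),
\end{equation*}
and the rounded OSE attains it. This is a high-dimensional statement. The constant $c_0$ in the proof is very small, $N_0$ is very large, and the hard model matrices have rank close to $N$.
\end{remark}

Storing a matrix improves the guarantee substantially.

\begin{theorem}\label{thm:matrix}
Let Assumption~\ref{ass:bounded} hold and let $\|\bxi(0)\|\le\sqrt2\rho_0\Delta_x$. The error of estimator~\eqref{eq:matrix} satisfies $\|\bxi(t)\|\le\sqrt2\rho_t\Delta_x$ for all $t$. If the model is $S$-exciting, then $\limsup_t\rho_t\le\frac{11}2S$. In particular, if $K<\infty$,
\begin{equation*}
\limsup_{t\to\infty}\|\bxi(t)\|\le3(K+5)^{3/2}\Delta_x .
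\end{equation*}
\end{theorem}

The recursion does not use $K$ or $S$. We do not claim that the exponent $3/2$ is optimal.

\begin{remark}
Gramian conditions are stronger than $K<\infty$. For instance, the diagonal matrices $\bB(t)$ with entries $1$ and $t$ have $K\le1$ but admit no upper bound $\beta$. For a particular model, either part of Proposition~\ref{prop:exc} may give the smaller $S$. If the pairs $(\bA(t),\bQ_t)$ come from a finite library, the kernel assumption of~\cite{CDCB} implies the hypothesis of part (ii), because only finitely many window Gramians occur and each is positive definite.
\end{remark}

\paragraph{Stochastic Noise}
We now replace Assumption~\ref{ass:bounded} by the following.

\begin{assumption}\label{ass:stoch}
The state trajectory, the model matrices and $\hbx(0)$ are deterministic. The vectors $\bn(t)$ are uncorrelated, with zero mean and covariance $\bQ_t$.
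\end{assumption}

Let $\bmu(t)$ and $\bSigma(t)$ be the mean and covariance of the OSE error. The benchmark is now the minimax risk $R_s$ under independent Gaussian noise with covariances $\bQ_t$. That is, $R_s$ is the infimum over all estimators of $\sup(\mathbb E\|\hbx(t)-\bx(t)\|^2)^{1/2}$, where the supremum runs over $t$ and over trajectories obeying~\eqref{eq:drift} with $\bx(0)=\0$.

\begin{theorem}\label{thm:stoch}
Under Assumption~\ref{ass:stoch}, $\bSigma(T)\preceq\bI/(2\gamma)$ for every model and every $T$. If also $R_s<\infty$, put
\begin{equation*}
G_s:=\tfrac4{27}\max\big\{2,\tfrac94\gamma\Delta_x^2\big\}\big(2R_s/\Delta_x+6\big)^3 .
\end{equation*}
Then $\|\bmu(T)\|\le2e^{-T/G_s}\|\bxi(0)\|+G_s\Delta_x$, and
\begin{equation*}
\limsup_{t\to\infty}\mathbb E\|\bxi(t)\|^2\le G_s^2\Delta_x^2+\frac N{2\gamma}.
\end{equation*}
\end{theorem}

\section{Numerical Results}\label{sec:num}

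The numbers in this section are evaluations of proved bounds, not simulations. We take $\Delta_x=\Delta_n=1$ and $\bQ_t=\bI$.

\paragraph{Two Nearly Parallel Sensors}
Let $N=2$ and $\gamma=1$, and let $\bA(t)$ alternate between two unit row vectors at an angle $\phi\in(0,\pi/2)$. The assumptions of~\cite[Thm.~1]{CDCB} hold with $\tau=2$ and $c=\bar\lambda=1$, so~\eqref{eq:old} equals $8$ for every $\phi$. By Lemma~\ref{lem:lines} in the Appendix, with $m=\ell=1$, an admissible drift produces an asymptotic error of at least $1/(1-\cos\phi)$ without any noise. This is $100$ for $\cos\phi=0.99$, and it is unbounded as $\phi\to0$. Hence no bound that depends only on the parameters in~\eqref{eq:old} can hold.

\paragraph{Size of the Bounds}
Table~\ref{tab} compares the bounds on the class $K\le k$. The upper and lower bounds for the OSE differ by less than a factor of two at $k=30$, and by less than one percent at $k=3000$.

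\begin{table}[h]
\centering
\caption{Worst asymptotic error over models with $K\le k$}
\label{tab}
\begin{tabular}{r|ccc}
$k$ & OSE, lower bound (Thm.~\ref{thm:sharp}) & OSE with $\gamma^*$, upper bound (Thm.~\ref{thm:main}) & Matrix inertia, upper bound (Thm.~\ref{thm:matrix})\\ \hline
30 & $7.22\cdot10^3$ & $1.39\cdot10^4$ & $6.22\cdot10^2$\\
300 & $7.92\cdot10^6$ & $8.49\cdot10^6$ & $1.60\cdot10^4$\\
3000 & $7.99\cdot10^9$ & $8.05\cdot10^9$ & $4.95\cdot10^5$
\end{tabular}
\end{table}

\section{Conclusion}

Under bounded drift and noise, the tuned OSE has an error at most cubic in the radius of information, for every model whose radius is finite. The leading constant $8/27$ is sharp, and in high dimension it is optimal among estimators with subquadratic memory. Two questions are left open: how small the dimension in Theorem~\ref{thm:memory} can be, and what the sharp constant is under stochastic noise.

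\appendix

Divide states by $\Delta_x$, and multiply outputs and noise by $\bQ_t^{-1/2}/\Delta_n$. We may then assume, and do so except in the last proof, that
\begin{equation*}
\Delta_x=\Delta_n=1,\qquad\bQ_t=\bI,\qquad\bA(t)=\bB(t),\qquad\gamma=g .
\end{equation*}
For unit vectors $\bu,\bu'$ and $r,r'\ge0$, we use the identity
\begin{equation}
\|r\bu-r'\bu'\|^2=(r-r')^2+rr'\|\bu-\bu'\|^2 .
\label{eq:polar}
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:exc}]
(i) Let $L=\lceil K\rceil+4$, so that $S^2=4L^3/27$. By the arithmetic-geometric mean inequality,
\begin{equation}
j(L-j)^2\le S^2\qquad(0\le j\le L).
\label{eq:amgm}
\end{equation}
In particular $L-1\le S$. Suppose that, for some $T\ge S$ and some unit vectors, \eqref{eq:block} fails for every $n\le L-1$. We construct a silent sequence that ends too far from the origin.

For $1\le j\le L-1$, put $\vartheta_j=\theta_{T+1-j}$ and $p_j=(L-j)^2\vartheta_j^2$. Since $\vartheta_j^2<j/S^2$, \eqref{eq:amgm} gives $p_j\le1$. The partial sums of $\vartheta_j^2-S^{-2}$ are negative, and the weights $(L-j)^2$ are positive and decreasing. Summation by parts therefore gives
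\begin{equation*}
\sum_{j=1}^{L-1}p_j\le\frac1{S^2}\sum_{j=1}^{L-1}(L-j)^2\le\frac{L^3}{3S^2}=\frac94 .
\end{equation*}
Set $r_L=0$ and $r_j=r_{j+1}+1-p_j$, so that $0\le r_{j+1}\le r_j\le L-j$. Define $\bz(T+1-j)=r_j\bu(T+1-j)$ for $1\le j\le L-1$, and $\bz(t)=\0$ for $0\le t\le T+1-L$. At $t=T+1-j$, identity~\eqref{eq:polar} gives
\begin{equation*}
\|\bz(t)-\bz(t-1)\|^2\le(1-p_j)^2+p_j\le1,\qquad\|\bB(t)\bz(t)\|^2\le p_j\le1 .
\end{equation*}
Thus $\bz$ is silent, while $\|\bz(T)\|=r_1\ge L-1-\frac94>K$. This is a contradiction. For later use, note that the constructed sequence also satisfies
\begin{equation}
\sum_{t=1}^T\|\bB(t)\bz(t)\|^2\le\frac94 .
\label{eq:energy}
\end{equation}
Finally, $\sqrt{4/27}\,\big((L+1)^{3/2}-L^{3/2}\big)\ge\sqrt{L/3}\ge1$ and $L+1\le K+6$. This gives the bound on $(S+1)^2$.

(ii) In the normalized units, $S=\sqrt{\tau/\alpha}\,(1+\tau\sqrt\beta)$. Since $\alpha\le\tau\beta$, we have $S\ge\tau$. Let sums run over $T-\tau<t\le T$, and put $\Theta^2=\sum\theta_t^2$. On this window $\|\bu(T)-\bu(t)\|\le\sqrt\tau\,\Theta$. Hence
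\begin{equation*}
\sqrt\alpha\le\Big(\sum\|\bB(t)\bu(T)\|^2\Big)^{1/2}\le\Theta+\sqrt{\tau\beta}\,\sqrt\tau\,\Theta ,
\end{equation*}
which is~\eqref{eq:block} with $n=\tau$.
\end{IEEEproof}

The next two proofs share two observations. The first reduces~\eqref{eq:err} to a scalar inequality. Put $e_t=\|\bxi(t)\|$, and choose unit vectors successively so that $\bxi(t)=\pm e_t\bu(t)$ and $\bu(t)^\top\bu(t-1)\ge0$. Let $a_t=\|\bu(t)-\bu(t-1)\|$ and $b_t=\|\bB(t)\bu(t)\|$. Then $\bu(t)^\top\bu(t-1)=1-a_t^2/2\in[0,1]$ and $\theta_t=\max\{a_t,b_t\}$. Multiply~\eqref{eq:err} on the left by $\pm\bu(t)^\top\bLambda(t)^{-1}$, with the sign of $\bxi(t)$ above. For admissible inputs this yields
\begin{equation}
\big(1+b_t^2/g\big)e_t\le\big(1-a_t^2/2\big)e_{t-1}+1+b_t/g .
\label{eq:scalar}
\end{equation}
When drift and noise vanish, the terms $1+b_t/g$ are absent.

The second observation is a partition of time. If the model is $S$-exciting, every interval $\{s+1,\dots,T\}$ splits into an initial segment of fewer than $S$ steps, followed by \emph{blocks} of lengths $n\le S$ on each of which $\sum\theta_t^2\ge n/S^2$. To see this, remove blocks from the right end for as long as at least $S$ steps remain.

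In both proofs, $G_0:=\kappa(S+\frac12)^2$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:decay}]
Consider a solution of~\eqref{eq:err} with zero inputs that starts at time $s$, and choose $\bu(t)$ arbitrarily for $t<s$. By~\eqref{eq:scalar},
\begin{equation*}
e_t\le\frac{e_{t-1}}{(1+a_t^2/2)(1+b_t^2/g)}\le\frac{e_{t-1}}{1+\theta_t^2/\kappa}.
\end{equation*}
On a block of length $n$,
\begin{equation*}
\prod\Big(1+\frac{\theta_t^2}\kappa\Big)\ge1+\frac n{\kappa S^2}\ge\exp\Big(\frac n{\kappa S^2+n}\Big)\ge e^{n/G_0}.
\end{equation*}
Therefore $\|\bPhi(T,s)\|\le\min\{1,e^{-(T-s-S)/G_0}\}$. The first claim follows from $G_0\le G$ and $e^{S/G_0}\le e^{1/4}<2$. Comparison with an integral bounds the sum by $S+G_0\le\kappa(S+1)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The right side of~\eqref{eq:main} increases with $G$. By Proposition~\ref{prop:exc}(i), it suffices to treat an $S$-exciting model with $G=\kappa(S+1)^2$. By linearity and Proposition~\ref{prop:decay}, we may also assume $\bxi(0)=\0$.

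Let $h=H(G_0)$. Then $h\ge G_0$ and
\begin{equation}
\frac h{G_0}=1+\frac1{4gh}.
\label{eq:h}
\end{equation}
Put $f_t=e_t-h$. Substituting in~\eqref{eq:scalar} and completing the square in $b_t$ gives
\begin{align}
\big(1+b_t^2/g\big)f_t&\le\big(1-a_t^2/2\big)f_{t-1}+1+\frac1{4gh}-\frac hg\Big(b_t-\frac1{2h}\Big)^2-\frac h2a_t^2\notag\\
&\le(f_{t-1})_++\omega_t,\qquad\text{where}\quad\omega_t:=\frac h{G_0}-\frac h\kappa\Big(\theta_t-\frac1{2h}\Big)_+^2 .
\label{eq:f}
\end{align}
On a block, the root mean square of $\theta_t$ is at least $1/S$. Since $2h\ge(2S+1)^2$, the triangle inequality shows that the root mean square of $(\theta_t-\frac1{2h})_+$ is at least
\begin{equation*}
\frac1S-\frac1{(2S+1)^2}\ge\frac1{S+1/2}.
\end{equation*}
Hence $\sum\omega_t\le0$ on every block.

Suppose $f_T>0$, and let $s<T$ be the last time with $f_s\le0$. Such a time exists because $e_0=0$. For $s<t\le T$ we have $f_t>0$, so~\eqref{eq:f} gives $f_t\le(f_{t-1})_++\omega_t$. Sum these inequalities and partition the interval. Only the initial segment can contribute a positive amount, so
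\begin{equation*}
f_T\le\sum_{t=s+1}^T\omega_t\le\frac{Sh}{G_0}\le\frac h{2S+1}.
\end{equation*}
With $\lambda=\frac{2S+2}{2S+1}$, we conclude in all cases that $e_T\le\lambda H(G_0)\le H(\lambda^2G_0)=H(G)$. This proves~\eqref{eq:main}.

Finally, write $G=\kappa C$, with $C$ independent of $g$. For $g\le2$, $G$ is constant and $H(G)$ decreases in $g$. For $g\ge2$, $H(G)=\frac12(gC+\sqrt{g^2C^2+C})$ increases in $g$. The minimum is thus at $g=2$, where $H(G)\le G+\frac18$.
\end{IEEEproof}

The lower bounds use models that keep the same poorly measured subspace for $m$ steps and then tilt it by an angle $\phi$. In the plane, let $\bp_0,\bp_1$ be unit vectors at an angle $\phi\in(0,\pi/2)$. Let $\bp(t)$ equal $\bp_0$ or $\bp_1$ according as $\lfloor t/m\rfloor$ is even or odd, and let $\bv(t)$ be a unit normal to $\bp(t)$. Put $\chi_t=\cos\phi$ if $m$ divides $t$, and $\chi_t=1$ otherwise. Finally, let
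\begin{equation*}
G':=\frac m{1-\cos\phi}.
\end{equation*}

\begin{lemma}\label{lem:lines}
Let $m\ge1$, $\ell>0$, $\bB(t)=\ell\bv(t)^\top$, $\bdelta(t)=-\bp(t)$, $\bn(t)=0$ and $\bxi(0)=\0$. Then $\limsup_t\|\bxi(t)\|\ge G'$ for every sequence of positive inertia parameters.
\end{lemma}
\begin{IEEEproof}
Let $\bzeta=\bxi(t-1)+\bp(t)$. Whatever the inertia, $\bxi(t)$ is a convex combination of $\bzeta$ and $\bp(t)\bp(t)^\top\bzeta$. By induction, the error stays in the convex cone generated by $\bp_0$ and $\bp_1$. Each $\bxi$ in this cone satisfies $\bp_i^\top\bxi\ge\cos\phi\;\bp_{1-i}^\top\bxi$ for $i=0,1$. Hence $E_t:=\bp(t)^\top\bxi(t)$ obeys
\begin{equation*}
E_t=\bp(t)^\top\bxi(t-1)+1\ge\chi_tE_{t-1}+1 .
\end{equation*}
Thus $E_{(j+1)m-1}\ge\cos\phi\,E_{jm-1}+m$ for $j\ge1$, and the claim follows.
\end{IEEEproof}

Given $k>3$, we now fix
\begin{equation*}
m=\lceil k/3\rceil\ge2,\qquad a=(2k-1)/3,\qquad\sin\phi=1/a .
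\end{equation*}
Using $\cos\phi\ge\cos^2\phi=1-a^{-2}$, we get
\begin{equation}
G'=ma^2(1+\cos\phi)\ge m(2a^2-1)>\tfrac8{27}(k-1)^3 .
\label{eq:Gprime}
\end{equation}

\begin{lemma}\label{lem:K}
Let $\cV_0,\cV_1,\dots$ be subspaces such that $\|\bz\|\le(a+\frac16)\dist(\bz,\cV_{j-1})$ for all $j\ge1$ and $\bz\in\cV_j$. Suppose that $\|\bB(t)\bz\|\ge\ell\dist(\bz,\cV_{\lfloor t/m\rfloor})$ for all $t$ and $\bz$, with $\ell\ge8k+4$. Then $K\le k$.
\end{lemma}
\begin{IEEEproof}
Let $\bz$ be silent, let $t=jm$ with $j\ge1$, and let $\bz'$ be the projection of $\bz(t)$ on $\cV_j$. We have $\|\bz(t)-\bz'\|\le1/\ell$ and $\dist(\bz(t-1),\cV_{j-1})\le1/\ell$. Therefore $\dist(\bz',\cV_{j-1})\le1+2/\ell$, and
\begin{equation*}
\|\bz(t)\|\le(a+\tfrac16)(1+2/\ell)+1/\ell\le a+\tfrac13=2k/3 .
\end{equation*}
This bound also holds at $t=0$. During the next $m-1$ steps, the norm grows by at most $m-1<k/3$.
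\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Part (ii) follows from Lemma~\ref{lem:lines} with $\ell=8k+4$, Lemma~\ref{lem:K} applied to the lines spanned by the vectors $\bp(jm)$, and~\eqref{eq:Gprime}.

For part (i), first let $g\ge2$. Take $N=1$, with $B(t)=1/a$ when $m$ divides $t$ and $B(t)=0$ otherwise. Then $K\le a+m-1\le k$. With drift $-1$ and no noise, the error at multiples of $m$ follows the map $e\mapsto(e+m)/(1+1/(ga^2))$, so it converges to $gma^2$. The error $m-1$ steps later converges to $gma^2+m-1\ge H(gma^2)$. The claim follows because $ma^2\ge\frac4{27}(k-1)^3$.

Now let $g<2$, and put $h=H(G')$ and $b=1/(2h)$. Let $\bB(t)$ have the two rows $\ell\bv(t)^\top$ and $b\bp(t)^\top$. For $\ell\ge8k+4$, Lemma~\ref{lem:K} gives $K\le k$. Take $\bdelta(t)=-\bp(t)$ and $\bn(t)=(0,1)^\top$, so that
\begin{equation*}
\bxi(t)=\bLambda(t)\big(\bxi(t-1)+(1+b/g)\bp(t)\big).
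\end{equation*}
For large $\ell$ we have $\|\bLambda(t)\|=(1+b^2/g)^{-1}<1$. The error therefore converges to the unique $2m$-periodic solution, which depends continuously on the matrices $\bLambda(t)$. As $\ell\to\infty$, $\bLambda(t)\to(1+b^2/g)^{-1}\bp(t)\bp(t)^\top$. The periodic solution then tends to $E_t\bp(t)$, where $E_t>0$ is the $m$-periodic solution of
\begin{equation*}
(1+b^2/g)E_t=\chi_tE_{t-1}+1+b/g .
\end{equation*}
Summing over one period gives $(b^2/g)\sum_{t=1}^mE_t+(1-\cos\phi)E_{m-1}=m(1+b/g)$. Consequently
\begin{equation*}
\max_tE_t\ge\frac{1+b/g}{b^2/g+1/G'}=h ,
\end{equation*}
where the equality uses~\eqref{eq:h} with $G'$ in place of $G_0$. The inequality in~\eqref{eq:Gprime} is strict, so a sufficiently large finite $\ell$ proves the claim.
\end{IEEEproof}

The proof of Theorem~\ref{thm:memory} hides the drift direction in a large random subspace. It uses three known facts.
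\begin{itemize}
\item[(F1)] Let an $N\times n$ matrix, $n\le N$, have independent $\mathcal N(0,1/N)$ entries, and let $r>0$. With probability at least $1-2e^{-Nr^2/2}$, all its singular values are within $\sqrt{n/N}+r$ of $1$~\cite[Thm.~II.13]{DS}.
\item[(F2)] If $\bu$ is uniform on the unit sphere of $\mathbb R^d$, $\|\bv\|\le1$ and $0<r<1$, then $\mathbb P(\bu^\top\bv\ge r)\le e^{-dr^2/2}$~\cite[Lemma~2.2]{Ball}.
\item[(F3)] Let $\cV$ be a uniformly random $d$-dimensional subspace of $\mathbb R^N$, $1\le d<N$, and let $\Omega_d$ be the volume of the unit ball of $\mathbb R^d$. Every bounded Borel set $\mathcal F\subset\mathbb R^N$ satisfies
\begin{equation*}
\mathbb E\big[(\vol_d(\mathcal F\cap\cV)/\Omega_d)^N\big]\le(\vol_N(\mathcal F)/\Omega_N)^d .
\end{equation*}
This is the Busemann--Straus--Grinberg inequality, extended to Borel sets by Gardner~\cite{Gar}; see also~\cite[Thm.~1.2]{DPP}.
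\end{itemize}

\begin{lemma}\label{lem:hide}
Let $1\le d<N$, and let $\cV$ be the span of $d$ independent $\mathcal N(\0,\bI/N)$ vectors, the first of which is $\bq$. Let $\psi_i:\mathbb R^N\to[0,1]$ be at most $2^s$ Borel functions, each with $\mathbb E\psi_i(\bq)\le\nu$. Then every Borel choice of an index $i(\cV)$ satisfies
\begin{equation*}
\mathbb E\,\psi_{i(\cV)}(\bq)\le2^{s/N}\nu^{d/N}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Write $\bq=r\bu$ with $r=\|\bq\|$. By rotation invariance, $\cV$ is uniform, $\bu$ is uniform on the unit sphere of $\cV$ given $\cV$, and $r$ is independent of $(\bu,\cV)$. Fix $r$, and apply (F3) to the set $\{\lambda\bv:\|\bv\|=1,\ 0\le\lambda\le\psi_i(r\bv)^{1/d}\}$. In polar coordinates, (F3) reads
\begin{equation*}
\mathbb E\Big[\big(\mathbb E[\psi_i(r\bu)\mid\cV]\big)^N\Big]\le\big(\mathbb E[\psi_i(r\bu)^{N/d}]\big)^d\le\big(\mathbb E\,\psi_i(r\bu)\big)^d .
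\end{equation*}
Take $N$-th roots and average over $r$. By the inequalities of Minkowski and Jensen, $Y_i:=\mathbb E[\psi_i(\bq)\mid\cV]$ satisfies $(\mathbb EY_i^N)^{1/N}\le\nu^{d/N}$. Finally,
\begin{equation*}
\mathbb E\,\psi_{i(\cV)}(\bq)\le\mathbb E\max_iY_i\le\Big(\sum_i\mathbb EY_i^N\Big)^{1/N}\le2^{s/N}\nu^{d/N}.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:memory}]
\emph{Step 1: parameters.} Define $r(0)=0$ and $r(t)=\chi_tr(t-1)+1$. Then $r((J+1)m-1)\to G'$ as $J\to\infty$. By~\eqref{eq:Gprime}, we can choose $J\ge1$ and $\epsilon\in(0,\frac12)$, depending only on $k$, such that $T:=(J+1)m-1$ satisfies
\begin{equation}
\frac{(1-\epsilon)^2}{1+\epsilon}\,r(T)\ge\frac8{27}(k-1)^3,\qquad\frac{1+\epsilon}{1-\epsilon}\,a\le a+\frac16 .
\label{eq:eps}
\end{equation}
Put $c_0=\frac\epsilon4(\epsilon^2/9)^{J+1}$, $s=c_0N^2$, $d=\lfloor\epsilon^2N/8\rfloor$ and $\eta=d/N$. For large $N$ we have $d\ge2$ and $\epsilon^2/9\le\eta\le\frac12$. \emph{Stage $j$} consists of the times $t\ge1$ with $\lfloor t/m\rfloor=j$.

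\emph{Step 2: a random instance.} Let $\bq_J,\bw_1,\dots,\bw_J\in\mathbb R^N$ and $\bD_0,\dots,\bD_J\in\mathbb R^{N\times(d-1)}$ have independent $\mathcal N(0,1/N)$ entries. Define, backwards in $j$,
\begin{equation*}
\bq_{j-1}=\cos\phi\;\bq_j+\sin\phi\;\bw_j .
\end{equation*}
Each $\bq_j$ has law $\mathcal N(\0,\bI/N)$ and is independent of $\bw_1,\dots,\bw_j$. For $j\le J$, let $\cV_j$ be spanned by $\bq_j$ and the columns of $\bD_j$. For $j>J$, let $\cV_j=\{\0\}$. Let $\bPi_j$ be the orthogonal projector on $\cV_j^\perp$.

In stage $j$, use $\bB(t)=\ell\bPi_j$ with $\ell=8k+4$, and no noise. The drift is $\bq_j/(1+\epsilon)$ in stage $j\le J$, and zero afterwards. Induction on $t$ shows that, in stage $j\le J$,
\begin{equation*}
(1+\epsilon)\bx(t)=r(t)\bq_j+\bo_j,\qquad\bo_j:=\sin\phi\sum_{i=1}^jr(im-1)\bw_i .
\end{equation*}
Since $\bPi_j\bq_j=\0$, the data in stage $j$ are
\begin{equation}
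\bB(t)=\ell\bPi_j,\qquad\by(t)=\frac{\ell}{1+\epsilon}\bPi_j\bo_j .
\label{eq:data}
\end{equation}
They depend only on $\cV_j$ and $\bw_1,\dots,\bw_j$.

\emph{Step 3: the instance is admissible with high probability.} Let $\mathcal G$ be the event that, for each $1\le j\le J$, the $N\times2d$ matrix $[\bq_j,\bw_j,\bD_j,\bD_{j-1}]$ has all its singular values in $[1-\epsilon,1+\epsilon]$. Since $\sqrt{2d/N}\le\epsilon/2$, (F1) gives $\mathbb P(\mathcal G)\ge1-2Je^{-N\epsilon^2/8}$. On $\mathcal G$, the norms of $\bq_0,\dots,\bq_J$ lie in $[1-\epsilon,1+\epsilon]$, so the drift is admissible.

Under this matrix, $\cV_j$ is the image of the vectors $(\lambda,0,\bv,\0)$, and $\cV_{j-1}$ is the image of the vectors $(\lambda'\cos\phi,\lambda'\sin\phi,\0,\bv')$. The distance from a vector of the first kind to the second subspace is at least $\sin\phi$ times its norm. On $\mathcal G$ it follows that
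\begin{equation*}
\dist(\bz,\cV_{j-1})\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{\|\bz\|}a\qquad(\bz\in\cV_j).
\end{equation*}
By~\eqref{eq:eps} and Lemma~\ref{lem:K}, $K\le k$ on $\mathcal G$.

\emph{Step 4: the estimator fails with high probability.} Let $\mathcal S$ be the event
\begin{equation}
\big\|(1+\epsilon)\hbx(T)-\bo_J-r(T)\bq_J\big\|\le(1-\epsilon)\,r(T)\|\bq_J\| .
\label{eq:success}
\end{equation}
The left side equals $(1+\epsilon)\|\hbx(T)-\bx(T)\|$. By~\eqref{eq:eps}, any outcome in $\mathcal G\setminus\mathcal S$ proves the theorem. It remains to show that $\mathbb P(\mathcal S)\to0$ as $N\to\infty$, uniformly over estimators.

Fix $0\le j\le J$, a memory value $\mathsf m$, and a deterministic list $W$ of $j$ vectors. Substitute $W$ for $(\bw_1,\dots,\bw_j)$ in $\bo_j,\dots,\bo_J$. Start the estimator at the beginning of stage $j$ with memory $\mathsf m$, and feed it the data~\eqref{eq:data} of stages $j,\dots,J$. Let $\mathcal S_j(\mathsf m,W)$ be the event that~\eqref{eq:success} holds in this run. It depends only on $\bq_J$, $\bw_{j+1},\dots,\bw_J$ and $\bD_j,\dots,\bD_J$. Put
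\begin{equation*}
\nu_j:=\sup_{\mathsf m,W}\mathbb P\big(\mathcal S_j(\mathsf m,W)\big),\qquad\text{so that}\qquad\mathbb P(\mathcal S)\le\nu_0 .
\end{equation*}

For $j=J$, the vector $\bzeta=(1+\epsilon)\hbx(T)-\bo_J$ is a function of $\cV_J$. Given $\cV_J$, the direction $\bu=\bq_J/\|\bq_J\|$ is uniform on the unit sphere of $\cV_J$. Inequality~\eqref{eq:success} says that a positive multiple of $\bzeta$ is within $1-\epsilon$ of $\bu$. This forces $\bzeta\ne\0$ and $\bu^\top\bzeta/\|\bzeta\|\ge\sqrt{1-(1-\epsilon)^2}\ge\sqrt\epsilon$. By (F2), applied in $\cV_J$,
\begin{equation*}
\nu_J\le e^{-\epsilon d/2}.
\end{equation*}

For $j<J$, fix $\mathsf m$ and $W$. The memory at the end of stage $j$ is then a function $i(\cV_j)$ with at most $2^s$ values. For each memory value $i$, let
\begin{equation*}
\psi_i(\bq):=\mathbb P\big(\mathcal S_{j+1}(i,(W,\bw_{j+1}))\ \big|\ \bq_j=\bq\big).
\end{equation*}
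The vector $\bw_{j+1}$ is independent of $\bq_J$, $\bw_{j+2},\dots,\bw_J$ and $\bD_{j+1},\dots,\bD_J$. Conditioning on it gives $\mathbb E\psi_i(\bq_j)\le\nu_{j+1}$. Given $\bq_j$, the subspace $\cV_j$ depends only on $\bD_j$, which is independent of all the other Gaussian variables drawn in Step 2. Therefore
\begin{equation*}
\mathbb P\big(\mathcal S_j(\mathsf m,W)\big)=\mathbb E\,\psi_{i(\cV_j)}(\bq_j),
\end{equation*}
and Lemma~\ref{lem:hide} yields $\nu_j\le2^{s/N}\nu_{j+1}^{\eta}$. Iterating, and using $\eta\le\frac12$,
\begin{equation*}
\nu_0\le4^{s/N}\exp\big(-\epsilon\eta^{J+1}N/2\big)\le(4e^{-2})^{c_0N}.
\end{equation*}
The right side tends to zero at a rate that depends only on $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:matrix}]
Write $U_t(\bz)=\bz^\top\bP(t)^{-1}\bz$ and $\lambda_t=1/(1+\rho_{t-1})$. Minimizing a quadratic function shows that
\begin{align}
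\lambda_t\|\bz\|_{\bW(t)}^2&=\min_{\bz'}\big\{(1-\lambda_t)U_{t-1}(\bz')+\lambda_t\|\bz-\bz'\|^2\big\},\label{eq:infconv}\\
U_t(\bz)&=\lambda_t\big(\|\bz\|_{\bW(t)}^2+\|\bB(t)\bz\|^2\big).\label{eq:U}
\end{align}
The minimizer in~\eqref{eq:infconv} is an invertible linear function of $\bz$.

\emph{The enclosing ellipsoid.} The error $\bxi(t)$ minimizes
\begin{equation*}
f(\bz)=\|\bB(t)\bz-\bn(t)\|^2+\|\bz-\bxi(t-1)+\bdelta(t)\|_{\bW(t)}^2 .
\end{equation*}
Expanding $f$ about its minimizer gives $U_t(\bxi(t))=\lambda_t\big(f(\0)-f(\bxi(t))\big)\le\lambda_tf(\0)$. By~\eqref{eq:infconv} with $\bz'=\bxi(t-1)$, this is at most $(1-\lambda_t)U_{t-1}(\bxi(t-1))+2\lambda_t$. By induction $U_t(\bxi(t))\le2$, and so $\|\bxi(t)\|\le\sqrt2\rho_t$.

\emph{The size of the ellipsoid.} Since $\bP(t)\preceq(1+\rho_{t-1})\bW(t)^{-1}$ and $\|\bW(t)^{-1}\|=1+\rho_{t-1}$, we have
\begin{equation}
\rho_t\le\rho_{t-1}+1 .
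\label{eq:growth}
\end{equation}
Let $T\ge S$ and suppose that $\rho_T\ge\frac{11}2S$. Put $\bar\rho=\max_{T-S\le t\le T}\rho_t$. Let $\bz(T)$ be a unit vector with $U_T(\bz(T))=\rho_T^{-2}$. Going backwards, let $\bz(t-1)\ne\0$ be the minimizer in~\eqref{eq:infconv} for $\bz=\bz(t)$. Choose $n\le S$ so that~\eqref{eq:block} holds for the directions $\bu(t)=\bz(t)/\|\bz(t)\|$, and define $\sigma\ge0$ by
\begin{equation*}
n\sigma^2=\sum_{t=T-n+1}^TD_t,\qquad D_t:=\|\bz(t)-\bz(t-1)\|^2+\|\bB(t)\bz(t)\|^2 .
\end{equation*}
By Cauchy--Schwarz, $\|\bz(t)\|\ge1-n\sigma$ for $T-n\le t\le T$. Then~\eqref{eq:polar} and~\eqref{eq:block} give $\sigma\ge(1-n\sigma)_+/S$. Hence $\sigma\ge1/(n+S)\ge1/(2S)$.

Let $\pi_t=\prod_{i=t+1}^T(1-\lambda_i)$. Unrolling~\eqref{eq:infconv} and~\eqref{eq:U} gives
\begin{equation*}
\rho_T^{-2}=\pi_{T-n}U_{T-n}(\bz(T-n))+\sum_{t=T-n+1}^T\pi_t\lambda_tD_t .
\end{equation*}
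By~\eqref{eq:growth}, $1-\lambda_{T+1-j}\ge(\rho_T-j)/(\rho_T-j+1)$ for $1\le j\le n$. The product telescopes, so $\pi_t\ge1-(T-t)/\rho_T$ for $T-n\le t\le T$. For $t>T-n$ it follows that
\begin{equation*}
\pi_t\lambda_t\ge\frac{\rho_T-n+1}{\rho_T(1+\bar\rho)}\ge\frac{1-n/\rho_T}{\bar\rho}.
\end{equation*}
Also $U_{T-n}(\bz(T-n))\ge(1-2n\sigma)/\bar\rho^2$. Using $\bar\rho\ge\rho_T\ge\frac{11}2S$, $\sigma\ge1/(2S)$ and $1\le n\le S$, we obtain
\begin{equation*}
\frac{\bar\rho^2}{\rho_T^2}\ge\Big(1-\frac n{\rho_T}\Big)\big(1+n\sigma(\bar\rho\sigma-2)\big)\ge\Big(1-\frac{2n}{11S}\Big)\Big(1+\frac{3n}{8S}\Big)\ge1+\frac1{8S}.
\end{equation*}
With $q=(1+\frac1{8S})^{-1/2}<1$, we have shown that for every $T\ge S$,
\begin{equation*}
\rho_T\le\max\Big\{\tfrac{11}2S,\ q\max_{T-S\le t<T}\rho_t\Big\}.
\end{equation*}
Thus $\rho_t$ is bounded and $\limsup_t\rho_t\le\frac{11}2S$. The last claim follows from Proposition~\ref{prop:exc}(i), since $\sqrt2\cdot\frac{11}2\cdot\sqrt{4/27}<3$.
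\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stoch}]
We return to the original units. By~\eqref{eq:err}, $\bSigma(0)=\0$ and
\begin{equation*}
\bSigma(t)=\bLambda(t)\big(\bSigma(t-1)+\bJ(t)/\gamma^2\big)\bLambda(t).
\end{equation*}
Suppose $\bSigma(t-1)\preceq\bI/(2\gamma)$. Then $\bSigma(t)$ is dominated by a matrix with eigenvalues $\frac1{2\gamma}\frac{1+2\lambda}{(1+\lambda)^2}\le\frac1{2\gamma}$, where $\lambda$ runs over the eigenvalues of $\bJ(t)/\gamma$. The covariance bound follows by induction.

The number $\Delta_n$ does not appear in Assumption~\ref{ass:stoch}, so we may set $\Delta_n=2/3$ in the definitions of $\bB(t)$ and $g$. Let $\bz$ be a silent sequence that satisfies~\eqref{eq:energy}. Under the trajectories $\pm\Delta_x\bz$, the whitened Gaussian data up to time $T$ have identity covariance and opposite means of norm at most $1$. Their densities $p_\pm$ therefore satisfy $\int\min\{p_+,p_-\}\ge2\,\mathbb P(\mathcal N(0,1)>1)>\frac14$.

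Every $\hbx$ satisfies $\|\hbx-\Delta_x\bz(T)\|^2+\|\hbx+\Delta_x\bz(T)\|^2\ge2\Delta_x^2\|\bz(T)\|^2$. For any estimator, the average of the two mean squared errors is thus at least $\Delta_x^2\|\bz(T)\|^2/4$. This is Le Cam's two-point argument, and it gives $\|\bz(T)\|\le2R_s/\Delta_x$.

The proof of Proposition~\ref{prop:exc}(i) used $K$ only as a positive upper bound on $\|\bz(T)\|$ for silent sequences satisfying~\eqref{eq:energy}. It therefore applies with $2R_s/\Delta_x$ in place of $K$, and Proposition~\ref{prop:decay} holds with $G=G_s$. The bound on the mean now follows from
\begin{equation*}
\bmu(T)=\bPhi(T,0)\bxi(0)-\sum_{t=1}^T\bPhi(T,t-1)\bdelta(t).
\end{equation*}
The last claim follows from $\mathbb E\|\bxi(T)\|^2=\|\bmu(T)\|^2+\operatorname{Tr}\bSigma(T)$.
\end{IEEEproof}

\end{document}
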